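# Density Estimation for Traffic on Networks: Minimax Rates under Fixed and Equilibrium Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation on a geometric network when events are generated by traffic. The density is the sum of a background, bounded away from zero and of total variation at most $M$, and the load of unknown trips of total volume at most $M$. The routing rule is known. Trips follow either a consistent system of fixed routes, or a Wardrop equilibrium whose delay functions have positive slopes with bounded ratio. We show that the fused density estimator is not uniformly consistent over these models, even for one trip on a tree. We then determine the worst-case minimax squared Hellinger risk up to constants. For $1\le M\le n^{1/3}$, over networks of any size with treewidth at most $w$, it is
$$\min\{(wM^2/n^2)^{1/3},\ (M^4/n^3)^{1/5}\}.$$
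With no restriction on treewidth, we determine it for all $M\ge1$. For fixed $M$ the worst-case rate is therefore $n^{-2/3}$ on trees and $n^{-3/5}$ in general. Rectangular street grids with linear delays attain the latter up to a factor $(\log n)^{1/5}$. The main tool is a bound on the metric entropy of the set of all traffic equilibria that does not depend on the size of the network. For fixed routes and $M\le n^{1/3}$, the optimal rate is attained by a finite convex program.

## 1 Introduction

Collisions, breakdowns and many other events on roads occur where the traffic is. Their density has a structure that comes from the way a network is used, since every vehicle contributes along an entire route. Standard density estimators on networks rely on a different structure, namely that nearby points have similar densities. Kernel and local polynomial methods do so by averaging [2, 3]. The fused density estimator (FDE) of Bassett and Sharpnack [1] does so by penalizing the total variation of the log-density.

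Bassett and Sharpnack prove that the FDE has squared Hellinger risk $O(n^{-2/3})$ on every connected network, using the depth-first search argument of [4]. They close by asking how the network affects the minimax rate. They expect connectivity to help, because additional edges make total variation balls smaller.

The same shrinking of the ball removes the densities that traffic produces. Total variation charges a busy street once for every quiet side street that it passes. A single trip can therefore have arbitrarily large total variation, and we will see that no tuning of the FDE repairs this. We instead charge each trip once, whatever its length. On an interval the two notions of complexity give essentially the same classes. On a network they do not, and the influence of the network has to be determined again.

**Contribution 1.** We introduce a class of traffic densities which contains the total variation classes of [1]. For fixed routes, we reduce maximum likelihood over this class to a finite convex program.

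The closest statistical work concerns flows from a single source on a rooted tree, observed in Gaussian noise. That problem was introduced by Chatterjee and Lafferty [5], and Wang [6] recently determined its minimax rate on each tree. Flows with many origins and destinations are the subject of network tomography [7], where routing matrices have been observed to have low effective rank [8]. In combinatorics, Bodwin et al. [9] determined the worst-case hereditary discrepancy of unique shortest paths up to logarithms. They use the fact that such paths cut out $O(k^2)$ subsets of any $k$ points. Combined with [10, 11], this fact gives the entropy exponent $4/3$ for mixtures of fixed routes, and we do not claim that special case of our entropy bound as new.

**Contribution 2.** We determine the worst-case minimax Hellinger risk for traffic densities, up to constants, for every volume $M\ge1$. For $M\le n^{1/3}$ we also determine its dependence on treewidth. In this model, connectivity makes the worst case harder.

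In a congested network the routes are not fixed. Each driver takes a quickest path given the choices of all the others, which leads to a Wardrop equilibrium [12]. The load is then a nonlinear function of the demand, and fitting it to data is usually posed as a bilevel program [13]. The preceding entropy argument no longer applies. The routes depend on the unknown load, and congestion creates ties, so exponentially many paths may be quickest between the same two points.

**Contribution 3.** We prove that the same rates hold at equilibrium, provided that the slopes of the delay functions are positive and have bounded ratio. The estimator in this case is a search over a finite net, and we do not claim that it is computationally efficient.

### 1.1 Problem Statement

A *geometric network* $G$ is a finite connected simple graph $(V,E)$ whose edges are intervals of positive length. Loops and parallel edges can be accommodated by subdivision. We scale the total length to one, and write $dx$ for length measure and $|A|$ for the length of a set $A$. The *treewidth* of $G$ is that of $(V,E)$. As in [1], the total variation $\mathrm{TV}(b)$ of a function $b$ on $G$ is the sum of its variations over the closed edges.

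A *path* $\gamma$ is a directed simple closed segment of $G$, running from an origin to a destination. It may begin or end inside an edge, and it may be a single point. A *traffic plan* is a finite Borel measure $Q$ on paths. Its *volume* $\|Q\|$ is its total mass, and its *load* is
$$L_Q(x)=Q\{\gamma: x\in\gamma\}.$$

A *routing rule* $\Gamma$ assigns to each load $L$ a family $\Gamma_L$ of paths, called routes, which is closed under taking subpaths. Let $\nu$ be a probability measure on $G$, equal to $dx$ unless we say otherwise. The rule is *$\kappa$-monotone* with respect to $\nu$ if for any two loads $L,L'$ there is a measurable $\theta:G\to[1,\kappa]$ such that
$$\int\theta\,(L-L')(1_\gamma-1_{\gamma'})\,d\nu\le0 \tag{1}$$
whenever $\gamma\in\Gamma_L$ and $\gamma'\in\Gamma_{L'}$ have the same origin and destination. There are two main examples.

*Fixed routing.* The family $\Gamma_L$ does not depend on $L$ and contains at most one route from any point to any other. The paths that are uniquely quickest for given positive travel times form such a family. Here (1) holds with $\kappa=1$ for every $\nu$, since $\gamma=\gamma'$.

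*Equilibrium routing.* Let $\tau(x,z)\ge0$ be the travel time per unit length at $x$ under load $z$, with $\tau(\cdot,0)$ integrable. Suppose that for some $a>0$,
$$a\le\frac{\tau(x,z)-\tau(x,z')}{z-z'}\le\kappa a\qquad(z\neq z'). \tag{2}$$
Let $\Gamma_L$ consist of all paths that minimize $\int_\gamma\tau(x,L(x))\,dx$ among paths with the same origin and destination. Adding the optimality inequalities for $\gamma$ and $\gamma'$ gives (1), with $a\theta$ equal to the difference quotient in (2). Ties are allowed.

The loads compatible with the rule are
$$\mathcal L(M)=\{L_Q:\ \|Q\|\le M,\ \ Q\text{-almost every path belongs to }\Gamma_{L_Q}\}.$$
Under equilibrium routing, this is the set of all Wardrop equilibrium loads, over all origin–destination demands of volume at most $M$. Fix $b_0\in(0,1/2]$. For $M\geq 1$, the class of *traffic densities* is
$$\mathcal T(M)=\Big\{f=b+L:\ b\ge b_0,\ \ \mathrm{TV}(b)\le M,\ \ L\in\mathcal L(M),\ \ \int f\,dx=1\Big\}.$$
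Taking $L=0$ shows that $\mathcal T(M)$ contains every density with $\mathrm{TV}(\log f)\le v$, provided that $b_0\le e^{-v}$ and $M\ge ve^v$.

We observe independent points $x_1,\dots,x_n$ from $f\in\mathcal T(M)$, with distribution $P$ and empirical measure $P_n$. The network and the rule are known. The background and the trips are not. Throughout, $c$ and $C$ denote positive constants which depend at most on $b_0$ and $\kappa$.

## 2 Computation

In this section we give a finite formulation of maximum likelihood under fixed routing, and we explain why the FDE cannot be used in its place. Proofs are in Appendix A.

### 2.1 Main Computational Result

Under fixed routing, $\mathcal T(M)$ is convex. A *routed density estimator* is a solution of
$$\max_{u\in\mathcal T(M)}P_n(\log u). \tag{3}$$
Write $\gamma_{ij}$ for the route from $x_i$ to $x_j$, when there is one. The nodes and observations divide the edges into open intervals, which we call segments.

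**Theorem 2.1 (Representer Theorem).** *Under fixed routing, problem (3) has a solution*
$$\hat f=b+\sum_{i,j}q_{ij}1_{\gamma_{ij}}$$
*in which $b$ is constant on every segment. It is obtained by maximizing the concave function $\sum_k\log\hat f(x_k)$ of $(b,q)$ subject to*
$$q\ge0,\quad \sum q_{ij}\le M,\quad b\ge b_0,\quad \mathrm{TV}(b)\le M,\quad \int b\,dx+\sum q_{ij}|\gamma_{ij}|=1 .$$
*This is a convex program in $O(n^2+|E|)$ variables.*

### 2.2 Comparison with the Fused Density Estimator

The FDE is $\hat f_\lambda=e^{\hat g}$, where $\hat g$ minimizes $-P_n(g)+\lambda\mathrm{TV}(g)$ subject to $\int e^g\,dx=1$. It exists almost surely for $\lambda>1/(2n)$, and it degenerates below that threshold [1, Section 2].

**Proposition 2.2.** *For every $n$ there are a tree, on which every path is a route, and a density $f\in\mathcal T(1)$ such that*
$$\mathbb E_f\inf_{\lambda>1/(2n)}h^2(\hat f_\lambda,f)\ge\frac1{40},\qquad\text{where } h^2(u,f)=\frac12\int(\sqrt u-\sqrt f)^2dx .$$
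*The density $f$ is a constant plus the load of a single trip.*

By Theorem 3.4 below, the routed density estimator has risk at most $Cn^{-2/3}$ on the same example.

## 3 Statistical Rates

For a network $G$ and a rule $\Gamma$, let
$$R_n(G,\Gamma,M)=\inf_{\tilde f}\sup_{f\in\mathcal T(M)}\mathbb E_fh^2(\tilde f,f),$$
where the infimum is over all density estimators. Define
$$\rho(n,M)=\min\Bigg\{\Big(\frac{M^4}{n^3}\Big)^{1/5},\ \sqrt{\frac Mn\log\Big(e+\frac{M^3}n\Big)},\ 1\Bigg\},$$
$$\rho(n,M,w)=\min\Bigg\{\Big(\frac{wM^2}{n^2}\Big)^{1/3},\ \Big(\frac{M^4}{n^3}\Big)^{1/5}\Bigg\}.$$

**Theorem 3.1.** *Let $n,M,w,\kappa\ge1$, and let the suprema below range over networks $G$ and $\kappa$-monotone rules $\Gamma$. Then*
$$c\,\rho(n,M)\le\sup_{G,\Gamma}R_n(G,\Gamma,M)\le C\rho(n,M).$$
*If $M\le n^{1/3}$, then also*
$$c\,\rho(n,M,w)\le\sup_{G,\Gamma:\ \mathrm{treewidth}(G)\le w}R_n(G,\Gamma,M)\le C\rho(n,M,w).$$

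The bounds do not involve the number of edges, the degrees or the edge lengths. The least favorable networks in general depend on $n$.

Large values of $M$ are relevant in practice. On a $k\times k$ street grid, a trip across town has length of order $1/k$, so a load of order one corresponds to $M\asymp k$. Theorem 3.1 then gives consistency as soon as $n\gg k\log k$, although there are about $2k^2$ edges.

The theorem follows from the upper bounds of Section 3.1 and the lower bounds of Section 3.2.

### 3.1 Upper Bounds

Let $H(\epsilon,\mathcal A,\nu)$ be the logarithm of the largest size of a subset of $\mathcal A$ whose pairwise $L_2(\nu)$ distances exceed $\epsilon$.

**Theorem 3.2 (Entropy of traffic).** *Let $G$ have treewidth at most $w$, and let $\Gamma$ be $\kappa$-monotone with respect to a probability measure $\nu$. There is a universal constant $C$ such that, for $M\ge1$ and $\epsilon>0$,*
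$$H(\epsilon,\mathcal L(M),\nu)\le C\min\Bigg\{\Big(\frac{\sqrt\kappa M}\epsilon\Big)^{4/3},\ \frac{\sqrt{\kappa w}\,M}{\epsilon}\Bigg\}, \tag{4}$$
$$H\big(\epsilon,\{L\in\mathcal L(M):\textstyle\int L\,d\nu\le1\},\nu\big)\le C\,\dfrac{\kappa M}{\epsilon^2}\log(e+M\epsilon^2). \tag{5}$$

*Proof Sketch* (Detailed proof in Appendix B). We scatter nested sets of random landmarks over the network. Each trip is cut at its first and last landmark of each generation. Generation $j$ contributes at most two pieces per trip, of expected length $O(2^{-j})$. We record only the endpoints of the pieces, and we randomly round the volume between each pair of endpoints.

This record omits the routes taken between the endpoints, which could require arbitrarily many bits. However, pieces of routes are again routes. Inequality (1) therefore forces two loads with the same record to be close, and it remains to bound the entropy of the record. On networks of small treewidth we add separators to the landmarks, which reduces the number of possible pairs of endpoints. $\square$

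Random landmarks are a standard device in shortest path algorithms [14]. The rounding is a multiscale form of Maurey's argument [15, 11]. Inequalities of the form (1) underlie the sensitivity analysis of traffic equilibria [16].

**Theorem 3.3.** *Let $G$ have treewidth at most $w$, and let $\Gamma$ be $\kappa$-monotone. There is an estimator $\tilde f$, not depending on $M$ or $w$, such that for all $M\ge1$,*
$$\sup_{f\in\mathcal T(M)}\mathbb E_fh^2(\tilde f,f)\le C\min\{\rho(n,M),\ \rho(n,M,w)\}.$$

**Theorem 3.4.** *Under fixed routing on a network of treewidth at most $w$, the routed density estimator satisfies*
$$\sup_{f\in\mathcal T(M)}\mathbb E_fh^2(\hat f,f)\le C\rho(n,M,w).$$

### 3.2 Lower Bounds

**Theorem 3.5.** *Let $n,M,w\ge1$.*

*(a) There is a network with a fixed routing for which $R_n\ge c\,\rho(n,M)$. If $M\le n^{1/3}$, there is one of treewidth at most $w$ for which $R_n\ge c\,\rho(n,M,w)$.*

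*(b) Let $a>0$. After division by $(\log en)^{1/5}$ and $(\log ew)^{1/3}$ respectively, the same two bounds hold on rectangular grids with equal edge lengths, under equilibrium routing with $\tau(x,z)=\tau_0(x)+az$ for a suitable $\tau_0$. A single edge counts as a grid.*

*Proof Sketch* (Detailed proof in Appendix A). We need many long routes whose indicators are nearly orthogonal. For (a), we arrange the lines of a finite affine plane as routes. For (b), we choose travel times on a grid so that the quickest paths imitate straight lines of many slopes. Switching these routes on at random gives a prior with large Bayes risk. $\square$

### 3.3 Guarantees for Families of Networks

For families of graphs that are closed under minors, only two exponents can occur.

**Corollary 3.6.** *Let $\mathcal G$ be a minor-closed family of graphs that contains an edge, and fix $M,\kappa\ge1$. Let $R_n^*$ be the supremum of $R_n(G,\Gamma,M)$ over networks whose graph lies in $\mathcal G$ and over equilibrium routings satisfying (2). As $n\to\infty$:*

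*(i) if $\mathcal G$ omits some planar graph, then $R_n^*\asymp n^{-2/3}$;*

*(ii) otherwise, $n^{-3/5}(\log n)^{-1/5}\lesssim R_n^*\lesssim n^{-3/5}$.*

*The implied constants may depend on $\mathcal G$, $M$, $\kappa$ and $b_0$.*

*Proof.* In case (i), $\mathcal G$ has bounded treewidth [17]. Apply Theorem 3.3, and Theorem 3.5(b) with $w=1$, whose proof uses a single edge. In case (ii), $\mathcal G$ contains all grids, and the same two theorems apply. $\square$

We leave two questions open. The first is whether the logarithmic factors in Theorem 3.5(b) can be removed. The second is whether the rates of Theorem 3.1 can be attained in polynomial time under equilibrium routing.

## A Appendix: Proofs

### A.1 Proofs from Section 2

*Proof of Theorem 2.1.* We extend the representer argument of [1]. Let $u=b+L_Q\in\mathcal T(M)$. Shorten each route to the subpath between its first and last observation, and delete it if it contains none. On each segment, replace $b$ by its infimum there.

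These changes preserve every value $u(x_k)$ and the bound $b\ge b_0$. They do not increase $\|Q\|$, $\mathrm{TV}(b)$ or $\int u\,dx$. Adding a nonnegative constant to $b$ restores the integral to one and does not decrease the likelihood. The result has the stated form, because a fixed route is determined by its endpoints. The finite program has a continuous objective on a nonempty compact polytope, so its maximum is attained. $\square$

*Proof of Proposition 2.2.* Take a path of $m$ edges, called the spine, and attach a pendant edge at the left end of each of them. Give all $2m$ edges length $1/(2m)$, and let $f=\frac12+1_{\rm spine}$. We keep $n$ fixed and let $m\to\infty$.

With probability tending to one, every segment has length at least $m^{-2}$. By [1, Section 2.1], for $\lambda>1/(2n)$ the function $\hat g$ is constant on segments, and its value at an observation is the larger of the two adjacent values. Since $\int e^{\hat g}\,dx=1$, this gives $\hat g(x_i)\le2\log m$. Comparing the objective with its value at $g=0$ yields
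$$\mathrm{TV}(\hat g)\le P_n(\hat g)/\lambda\le4n\log m$$
for all these $\lambda$ simultaneously.

Pair each spine edge with its pendant edge. On all but $4n\sqrt m\log m=o(m)$ of the pairs, $\hat g$ oscillates by at most $m^{-1/2}$. Each such pair contributes to $h^2(\hat f_\lambda,f)$ at least
$$\frac1{4m}\Big(\min_z\big[(z-\sqrt{3/2})^2+(z-\sqrt{1/2})^2\big]-o(1)\Big)=\frac{2-\sqrt3-o(1)}{8m}.$$
Since $(2-\sqrt3)/8>1/40$, any sufficiently large $m$ proves the claim. $\square$

### A.2 Proofs of the Upper Bounds

We first account for the background. If $b+L\in\mathcal T(M)$, then $0\le b\le1+M$. There is a closed walk that traverses every edge exactly twice, and along it $b$ has variation at most $2M$; compare [1, 4]. Along the walk, $b$ is thus a difference of two monotone functions bounded by $4M$.

Monotone functions with values in $[0,1]$ have entropy at most $C/\epsilon$ in $L_2$ of any probability measure [18, Theorem 2.7.5]. Every probability measure on $G$ lifts to the walk, so the backgrounds have $L_2(\nu)$ entropy at most $CM/\epsilon$. For $\epsilon\le1$ this is dominated by the right sides of (4) and (5). Hence, for $\epsilon\le1$,
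$$H(\epsilon,\mathcal T(M),dx)\le C\min\Big\{(M/\epsilon)^{4/3},\ \sqrt wM/\epsilon,\ M\epsilon^{-2}\log(e+M\epsilon^2)\Big\}. \tag{6}$$
Under fixed routing, the first two bounds hold with any probability measure in place of $dx$.

*Proof of Theorem 3.3.* We use a minimum complexity estimator [19]. We may assume $M\le n$, since otherwise the bound is trivial. Let $I=\lceil\log_2n\rceil$. For $0\le i,l\le I$, let $\mathcal N_{il}$ be a maximal $2^{-l}$-separated subset of $\mathcal T(2^i)$ in $L_2(dx)$. For $u$ in the union of these sets, put
$$\Delta(u)=2\log(I+1)+\min\{\log\#\mathcal N_{il}:u\in\mathcal N_{il}\}.$$
Then $\sum_ue^{-\Delta(u)}\le1$. Let $\tilde f$ minimize $\Delta(u)-\frac n2P_n(\log u)$.

Since $P\sqrt{u/f}=1-h^2(u,f)\le e^{-h^2(u,f)}$, we have
$$\mathbb E\sum_u\exp\Big\{nh^2(u,f)+\tfrac n2P_n\log(u/f)-\Delta(u)\Big\}\le1 .$$
Keep only the term $u=\tilde f$, apply Jensen's inequality, and use the definition of $\tilde f$. For every $u$ in the union, this gives
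$$\mathbb Eh^2(\tilde f,f)\le\frac12P\log\frac fu+\frac{\Delta(u)}n\le\frac{\|f-u\|_2^2}{2b_0}+\frac{\Delta(u)}n .$$

Let $\rho\in[n^{-2/3},1]$ be the smaller of the two rates in the theorem. Choose $2^i\in[M,2M)$ and $2^{-l}\in(\sqrt\rho/2,\sqrt\rho]$, and take $u\in\mathcal N_{il}$ nearest to $f$. Then $\|f-u\|_2^2\le\rho$, and (6) gives $\Delta(u)\le Cn\rho$. $\square$

*Proof of Theorem 3.4.* We follow the treatment of convex models in [20]. Expectations of suprema are outer expectations where necessary. For $u\in\mathcal T(M)$, put
$$\psi_u=\frac{u-f}{u+f},\qquad d^2(u)=\int\frac{(u-f)^2}{u+f}\,dx .$$
Then $|\psi_u|\le1$, $P\psi_u=-d^2(u)/2$, $P\psi_u^2\le d^2(u)$ and $h^2(u,f)\le d^2(u)$.

Suppose that $d(\hat f)>\delta$. Choose $u$ on the line segment from $f$ to $\hat f$ with $d(u)=\delta$. The log-likelihood is concave on this segment and maximal at $\hat f$, so it is nondecreasing along it. Therefore
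$$0\le P_n\log\frac{2u}{u+f}\le P_n\psi_u .$$
Writing $W(\delta)=\sup_{d(u)\le\delta}|(P_n-P)\psi_u|$, we conclude that
$$\mathbb P(d(\hat f)>\delta)\le\mathbb P(W(\delta)\ge\delta^2/2). \tag{7}$$

The map $u\mapsto\psi_u$ is pointwise Lipschitz with constant $2/b_0$. For $\epsilon\le1$, the class $\{\psi_u\}$ therefore has $L_2(P_n)$ entropy at most $A\epsilon^{-\zeta}$, where $(\zeta,A)$ may be either $(1,C\sqrt wM)$ or $(4/3,CM^{4/3})$. Define $\delta_0$ by $\delta_0^{2+\zeta}=A/n$.

Let $\varepsilon_i$ be independent random signs, and set
$$v^2=\mathbb E\sup_{d(u)\le\delta}\Big|\frac1n\sum_i\varepsilon_i\psi_u(x_i)\Big|^2,\qquad\hat\sigma^2=\sup_{d(u)\le\delta}P_n\psi_u^2 .$$
Symmetrization and contraction give $\mathbb EW(\delta)^2\le4v^2$ and $\mathbb E\hat\sigma^2\le\delta^2+8v$. Dudley's entropy bound, applied conditionally on the sample, gives
$$v^2\le C\frac An\,\mathbb E\hat\sigma^{2-\zeta}\le C\delta_0^{2+\zeta}(\delta^2+8v)^{1-\zeta/2}.$$
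For $\delta\ge\delta_0$ this implies first that $v\le C\delta^2$, and then that $v^2\le C\delta_0^{2+\zeta}\delta^{2-\zeta}$. By (7) and Markov's inequality,
$$\mathbb P(d(\hat f)>\delta)\le C(\delta_0/\delta)^{2+\zeta}.$$
Integrating gives $\mathbb Ed^2(\hat f)\le C\delta_0^2$. The two choices of $(\zeta,A)$ yield the two terms of $\rho(n,M,w)$. $\square$

### A.3 Proofs of the Lower Bounds

Call paths $\gamma_1,\dots,\gamma_N$ an *$(N,p,\ell)$-design* if:

- they belong to $\Gamma_L$ whenever $\int L\,dx\le1/2$;
- each has length $\ell\le1/2$, and almost every point lies on at most $p$ of them;
- $\sum_{i,j}|\gamma_i\cap\gamma_j|^2\le7N\ell^2$.

The second condition implies $N\ell\le p$. Our use of the third resembles the trace bound of [21].

**Lemma A.1.** *Suppose that an $(N,p,\ell)$-design exists. Let $m\in\{1,\dots,N\}$ and $\alpha\in(0,1]$ satisfy*
$$m\alpha\le M,\qquad m\alpha p\le N/2,\qquad 2n\alpha^2\ell\le\log(2N/m). \tag{8}$$
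*Then $R_n(G,\Gamma,M)\ge c\,\alpha^2m\ell$.*

*Proof.* Let $u_i=1_{\gamma_i}-\ell$. For $\xi\in\{0,1\}^N$ with at most $m$ ones, put $f_\xi=1+\alpha\sum\xi_iu_i$. This is a load of volume at most $M$ and integral at most $m\alpha\ell\le1/2$, plus a constant which is at least $1/2$. Hence $f_\xi\in\mathcal T(M)$.

Let $\eta=m/(2N)$. As prior, take independent Bernoulli$(\eta)$ coordinates, conditioned on $\sum\xi_i\le m$. By Markov's inequality, the event $\sum\xi_i<m$ has probability at least $1/2$, both before and after conditioning.

*Step 1: one coordinate.* Condition on the coordinates $\xi_{-i}$ other than $\xi_i$, and suppose that fewer than $m$ of them equal one. Then $\xi_i$ is Bernoulli$(\eta)$. Let $\Lambda$ be the likelihood ratio of the sample for $\xi_i=1$ against $\xi_i=0$. Since $f_\xi\ge1/2$, its mean under $\xi_i=1$ satisfies
$$\mathbb E_1\Lambda\le(1+2\alpha^2\ell)^n\le1/\eta .$$
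By Jensen's inequality, the expected posterior variance of $\xi_i$ is
$$\eta(1-\eta)\,\mathbb E_1\frac1{1-\eta+\eta\Lambda}\ge\frac{\eta(1-\eta)}{2-\eta}\ge\frac\eta3 .$$
Averaging over $\xi_{-i}$ gives $\mathbb E\,\mathrm{Var}(\xi_i\mid x_1,\dots,x_n,\xi_{-i})\ge\eta/6$.

*Step 2: quadratic loss.* Consider the operator $S=\sum u_i\otimes u_i$ on $L_2(dx)$. We have $\mathrm{tr}\,S\ge N\ell/2$. Because centering is an orthogonal projection, we also have $\mathrm{tr}\,S^2\le7N\ell^2$. Let $\Pi$ project onto the eigenspaces of $S$ with eigenvalue at most $28\ell$. Then
$$\sum_i\|\Pi u_i\|_2^2\ge\mathrm{tr}\,S-\frac{\mathrm{tr}\,S^2}{28\ell}\ge\frac{N\ell}4,\qquad\text{so}\qquad\sum_i\|\Pi u_i\|_2^4\ge\frac{N\ell^2}{16}.$$
The inner product $\langle f_\xi,\Pi u_i\rangle$ equals $\alpha\xi_i\|\Pi u_i\|_2^2$ plus a function of $\xi_{-i}$. For any $L_2$-valued estimator $g$, Step 1 therefore gives
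$$28\ell\,\mathbb E\|g-f_\xi\|_2^2\ge\sum_i\mathbb E\langle g-f_\xi,\Pi u_i\rangle^2\ge\alpha^2\,\frac{N\ell^2}{16}\,\frac\eta6 .$$
Thus $\mathbb E\|g-f_\xi\|_2^2\ge c_0\alpha^2m\ell$, with $c_0$ universal.

*Step 3: Hellinger loss.* Let $p(x)\le p$ be the number of design paths through $x$. Before conditioning, $f_\xi(x)\le1+\alpha B$ with $B\sim\mathrm{Bin}(p(x),\eta)$. For $t\ge1$,
$$(\alpha B-t)_+^2\le2\alpha^2e^{-t/\alpha}(e^B-1),\qquad\mathbb E(e^B-1)\le2\eta p(x)e^{2\eta p}.$$
By (8), $2\eta p\le1/(2\alpha)$. Integrate over $x$, using $\int p(x)\,dx=N\ell$, and allow a factor two for the conditioning. Since $\alpha\le1$, we obtain
$$\mathbb E\|(f_\xi-1-t)_+\|_2^2\le4e^{1/2-t}\alpha^2m\ell .$$
Choose a universal $t$ with $4e^{1/2-t}\le c_0/4$, and put $T=1+t$. For any density estimator $\tilde f$,
$$\|\min(\tilde f,T)-f_\xi\|_2^2\le16T\,h^2(\tilde f,f_\xi)+2\|(f_\xi-T)_+\|_2^2 .$$
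Applying Step 2 to $g=\min(\tilde f,T)$ completes the proof. $\square$

The grid construction below adapts the random layered graphs of [22, 9]. Its routes are digital lines of the kind introduced in [23].

**Lemma A.2.** *Let $p,k\ge1$ be real numbers. In case (a) let $D=1$, and in case (b) let $D\ge\log(ep)$ be an integer. Suppose that $p<6$ or $k\ge p^2D$. Then some network and rule of the kind in the corresponding part of Theorem 3.5 carry an $(N,p,\ell)$-design with*
$$k\le N\le2k,\qquad\ell\ge cp/N .$$
*The network is a single edge if $p<6$, and has treewidth at most $pD$ otherwise.*

*Proof.* If $p<6$, take $N=\lceil k\rceil$ disjoint subintervals of length $1/(2N)$ in one edge. Otherwise choose a prime $r\in(p/6,p/3]$. We use $K=\lceil k/(r^2D)\rceil$ blocks, each carrying $r^2D$ routes, so that $N=Kr^2D\in[k,2k]$.

*(a)* For each $(i,y)\in\{0,\dots,r-1\}\times\mathbb F_r$, a block has an edge called gate $(i,y)$, with its own entrance and exit nodes. For $i<r-1$, a connector edge joins the exit of every gate $(i,y)$ to the entrance of every gate $(i+1,y')$. Link the blocks in a chain, identifying one node of each with one node of the next. Consecutive layers of nodes give a tree decomposition with bags of size $2r$, so the treewidth is at most $p$.

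Divide length $1/2$ equally among the gates, and length $1/2$ equally among the connectors. For $s,t\in\mathbb F_r$, take the path through the gates $(i,s+ti)$, $0\le i<r$. Its length is
$$\ell=\frac1{2Kr}+\frac1{2Kr^2}.$$
Two different paths in a block meet in at most one gate, and paths in different blocks meet in at most one node. Hence these paths and their subpaths form a fixed routing. Each gate lies on $r$ paths and each connector on one. Finally,
$$\sum_j|\gamma_i\cap\gamma_j|^2\le\ell^2+r^2(2Kr^2)^{-2}\le2\ell^2 .$$

*(b)* Put $q=rD$. A block is the square grid on $\{0,\dots,2q\}^2$. Place $K$ vertex-disjoint blocks side by side in a rectangular grid with $2q+1$ rows. Its treewidth is at most $2q+1\le pD$.

Let $\pi$ be a permutation of $\{1,\dots,q\}$. For $s\in\{1,\dots,q\}$ and $t\in\{D,2D,\dots,rD\}$, the path $\gamma_{s,t}$ starts at $(s,q-s)$ and takes $q$ steps. Step $i$ goes north if $\pi(i)\le t$, and east otherwise. The path stays in its block and has length $\ell\asymp1/(Kq)=r/N$, with $\ell\le1/2$. Paths with the same $t$ are disjoint, so each edge lies on at most $r$ paths.

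In each block, give free-flow travel time $a(q^2+\pi(i))$ to every vertical edge between the diagonals $x+y=q+i-1$ and $x+y=q+i$. Give time $aq^2$ to all other edges. This defines $\tau_0$, which is constant on each edge.

Any north-east path with the endpoints of $\gamma_{s,t}$ takes $t$ steps north, and $\gamma_{s,t}$ uses the $t$ cheapest. Every other path with these endpoints has at least two more edges. So $\gamma_{s,t}$ is quickest in free flow by a margin of at least $a$. Congestion delays it by at most $a\int L\,dx\le a/2$, and thus $\gamma_{s,t}\in\Gamma_L$.

It remains to bound the overlaps. Choose $\pi$ uniformly at random, and fix $s$ and $t\ne t'$. The paths $\gamma_{s,t}$ and $\gamma_{s',t'}$ move in different directions at exactly $d=|t-t'|$ steps. Each of these steps changes their horizontal offset by one, always in the same direction. The other steps form $d+1$ runs, of sizes $g_0,\dots,g_d$. The common edges of the two paths lie in a single run, and different values of $s'$ correspond to different runs. The squared numbers of common edges therefore sum over $s'$ to at most $\sum g_i^2$.

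Two given values of $\pi$ other than the $d$ special ones fall in the same run with probability $2/(d+2)$. Hence
$$\mathbb E\sum_ig_i^2\le q+\frac{2q^2}{d+2}\le\frac{3q^2}d .$$
Summing over $t'\neq t$ gives at most $6q^2\log(er)/D\le6q^2$. The path $\gamma_{s,t}$ itself contributes $q^2$. Summing over $s$ and $t$ shows that some $\pi$ satisfies the overlap condition, and we use this $\pi$ in every block. $\square$

*Proof of Theorem 3.5.* Since $\mathcal T(M)$ increases with $M$ and $\rho(n,n)=1$, we may assume $M\le n$. We take $w$ to be an integer, or $w=\infty$ for the unrestricted bounds. Put $s=\sqrt{M/n}\le1$. Let $D=1$ in case (a), and $D=\lceil\log(e\min(w,n))\rceil$ in case (b). In both cases $D\le\min(w,n)$.

*Dense traffic.* Define
$$k=n\min\Bigg\{\Big(\frac{wM^2}{Dn^2}\Big)^{1/3},\ \Big(\frac{M^4}{Dn^3}\Big)^{1/5},\ s\Bigg\},\qquad p=\max\Big\{1,\frac{k^3}{M^2n}\Big\}.$$
Then $1\le k\le n$. The three terms in the minimum give, respectively, $pD\le w$; $p^2D\le k$ if $p>1$; and $p\le n/k$. Lemma A.2 therefore provides a design on a network of treewidth at most $w$.

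Take $m=N$ and $\alpha=\frac12\sqrt{k/(np)}$. Then
$$m\alpha\le\sqrt{k^3/(np)}\le M,\qquad\alpha p\le\tfrac12,\qquad2n\alpha^2\ell\le\tfrac12\le\log2,$$
so (8) holds. Lemma A.1 gives
$$R_n\ge c\,\alpha^2N\ell\ge c\,k/n. \tag{9}$$
If $M\le n^{1/3}$, the term $s$ in the minimum is redundant, and $k/n\ge D^{-1/3}\rho(n,M,w)$. This proves both treewidth bounds.

*Sparse traffic.* Now let $w=\infty$ and $y=Ms/D$, and suppose that $y\ge e^4$. Apply Lemma A.2 with $p=M/D$ and $k=p^2D=Mp$. The resulting design has $c/M\le\ell\le1/M$. Take
$$\alpha=\min\big\{1,\tfrac s2\sqrt{\log y}\big\}\ge s,\qquad m=\lfloor M/(2\alpha)\rfloor\ge M/(4\alpha).$$
Then $m\alpha\le M/2$ and $m\alpha p\le N/2$. Moreover $N/m\ge2\alpha p\ge2y$, while $2n\alpha^2\ell\le2\alpha^2/s^2\le\frac12\log y$. So (8) holds, and Lemma A.1 gives $R_n\ge c\alpha$.

Put $F(y)=\min\{y^{1/5},\sqrt{\log(e+y)}\}$. For $y<e^4$, inequality (9) reads $R_n\ge cs\min\{y^{1/5},1\}$. In both ranges of $y$ we have therefore found a network with
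$$R_n\ge c\min\{1,sF(Ms/D)\}\ge cD^{-1/5}\min\{1,sF(Ms)\}\ge cD^{-1/5}\rho(n,M).$$
The second inequality uses $\log(e+Dy)\le(1+\log D)\log(e+y)$. The third uses $(Ms)^2=M^3/n$. $\square$

## B Appendix: Metric Entropy Results

This appendix proves Theorem 3.2, and all constants in it are universal. We begin with a decomposition into regions with small boundary, in the manner of [24].

**Lemma B.1.** *Let $G$ have treewidth at most $w$, and let $\nu$ be a probability measure on $G$. There are finite sets $S_0\subset S_1\subset\cdots$, and partitions $\mathcal R_j$ of $G\setminus S_j$ into open sets, such that:*

*(i) $S_j=\emptyset$ if $2^j\le w$, and $\#\mathcal R_j\le1+16\cdot2^j/w$ for all $j$;*

*(ii) every $R\in\mathcal R_j$ satisfies $\nu(R)\le w2^{-j}$ and $\#(\overline R\cap S_{j+1})\le36w$.*

*Proof.* We use the following standard fact [25, Lemma 7.19]. In a graph of treewidth at most $w$ with nonnegative vertex weights, one can delete at most $w+1$ vertices so that every remaining component has at most half of the total weight.

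Let $\mu$ be a finite measure on $G$. Subdivide each edge by a new vertex, which does not increase the treewidth. Give each new vertex the mass of its open edge, and each old node its own mass, and apply the fact. If a new vertex is deleted, cut $G$ at the two ends of its edge and at a median of $\mu$ on the open edge.

We obtain at most $3(w+1)\le6w$ points whose removal leaves components of mass at most $\mu(G)/2$. By repeatedly merging the two lightest, we can group these components into at most three open sets, each of mass at most $\mu(G)/2$.

Start with $S_0=\emptyset$ and $\mathcal R_0=\{G\}$. We maintain the bound $\#\partial R\le24w$ for every region. To pass from $j$ to $j+1$, split each $R\in\mathcal R_j$ with $\nu(R)>w2^{-j-1}$ as follows.

Apply the construction above to the restriction of $\nu$ to $R$, obtaining a cut set $S'$ and open sets $U_1,U_2,U_3$. Apply it also to counting measure on $\partial R$, obtaining $S''$ and $V_1,V_2,V_3$. Replace $R$ by the nonempty sets $R\cap U_i\cap V_l$, and add the points of $(S'\cup S'')\cap R$ to $S_j$.

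Each new region has measure at most $\nu(R)/2$. Its boundary lies in $(\partial R\cap V_l)\cup S'\cup S''$, which has at most $24w$ points. The set $\overline R\cap S_{j+1}$ consists of $\partial R$ and at most $12w$ new points. This proves (ii). Fewer than $2^{j+1}/w$ regions are split at this step, and each split adds at most eight regions. This proves (i). $\square$

*Proof of Theorem 3.2.* Norms are those of $L_2(\nu)$. Set $N_j=2^j\min(2^j,w)$.

*Step 1: cutting the paths.* Let $z=(z_1,z_2,\dots)$ be independent draws from $\nu$, and put $Z_j=S_j\cup\{z_1,\dots,z_{2^j}\}$. For a path $\gamma$, let $\gamma^{j}$ be its subpath from the first to the last point of $Z_j$ on it. It is empty if there is no such point, and we set $\gamma^{-1}=\emptyset$. These subpaths increase with $j$.

If an independent draw $x$ from $\nu$ falls in $\gamma\setminus\gamma^j$, then it is strictly first or strictly last along $\gamma$ among those of $x,z_1,\dots,z_{2^j}$ that lie on $\gamma$. By exchangeability,
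$$\mathbb E\,\nu(\gamma\setminus\gamma^j)\le\frac2{2^j+1}. \tag{10}$$

The set $\gamma^j\setminus\gamma^{j-1}$ has at most two components, which we call the *pieces of level $j$*. The *label* of a piece records its level, its origin, its destination, and which of these two points it contains.

For $j\ge1$, a piece of level $j$ is connected and avoids $S_{j-1}$. It therefore lies in a single region $R\in\mathcal R_{j-1}$, and its endpoints lie in $\overline R\cap Z_j$. So the labels of level $j$ belong to a set $\Omega_j$, depending only on $z$, with
$$\#\Omega_j\le4\sum_{R\in\mathcal R_{j-1}}\big(\#(\overline R\cap Z_j)\big)^2 .$$
There is just one label of level zero.

If $2^j\le w$, the displayed bound is at most $4\cdot4^j$. Otherwise, Lemma B.1 shows that there are at most $C2^j/w$ regions. It also shows that $\#(\overline R\cap Z_j)$ is at most $36w$ plus a binomial variable with mean at most $2w$. In all cases,
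$$\mathbb E\,\#\Omega_j\le CN_j. \tag{11}$$

*Step 2: rounding the volumes.* Fix $L=L_Q\in\mathcal L(M)$. For $\omega\in\Omega_j$, let $d_\omega$ be the $Q$-mass of the paths that have a piece labelled $\omega$. Let $\phi_\omega$ be the average of the indicators of these pieces, or zero if $d_\omega=0$. Then $0\le\phi_\omega\le1$.

By (10), almost surely $L=\sum_j\sum_{\omega\in\Omega_j}d_\omega\phi_\omega$ holds $\nu$-almost everywhere. Moreover,
$$\sum_{\omega\in\Omega_j}d_\omega\le2M,\qquad\mathbb E\sum_{\omega\in\Omega_j}d_\omega\int\phi_\omega\,d\nu\le4M2^{-j}. \tag{12}$$

Let $m_j>0$ be a summable sequence, to be chosen below. Given $z$, round each number $m_jd_\omega/M$ to an adjacent integer $Y_\omega$, independently and without bias. Then $\mathrm{Var}(Y_\omega\mid z)\le m_jd_\omega/M$. Almost surely, only finitely many entries of the *record* $Y=(Y_\omega)$ are nonzero. Define
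$$\tilde L=\sum_j\frac M{m_j}\sum_{\omega\in\Omega_j}Y_\omega\phi_\omega .$$
Using independence, $\phi_\omega^2\le\phi_\omega$ and (12), we find
$$\mathbb E\|\tilde L-L\|^2\le\sigma^2:=4M^2\sum_j\frac{2^{-j}}{m_j}. \tag{13}$$

*Step 3: loads with equal records are close.* The record does not determine $\tilde L$, because the functions $\phi_\omega$ depend on $Q$. Suppose, however, that $L,L'\in\mathcal L(M)$ produce the same record for the same $z$. Let $\theta$ be as in (1).

If $Y_\omega>0$, both plans have pieces labelled $\omega$. The closures of these pieces belong to $\Gamma_L$ and $\Gamma_{L'}$ respectively, since both families are closed under subpaths. They have the same origin and destination, and the pieces omit the same endpoints. Averaging (1) over the two plans therefore gives
$$\int\theta(L-L')(\phi_\omega-\phi'_\omega)\,d\nu\le0 .$$
Multiply by $MY_\omega/m_j$ and sum to obtain $\int\theta(L-L')(\tilde L-\tilde L')\,d\nu\le0$. It follows that
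$$\int\theta(L-L')^2d\nu\le\int\theta(L-L')\big[(L-\tilde L)-(L'-\tilde L')\big]d\nu .$$
The Cauchy–Schwarz inequality in $L_2(\theta\,d\nu)$, with $1\le\theta\le\kappa$, now gives
$$\|L-L'\|\le\sqrt\kappa\,\big(\|L-\tilde L\|+\|L'-\tilde L'\|\big). \tag{14}$$

*Step 4: counting.* Let $L_1,\dots,L_T\in\mathcal L(M)$ have pairwise distances greater than $4\sqrt\kappa\sigma$, and fix a plan for each. Draw $I$ uniformly from $\{1,\dots,T\}$, independently of $z$, and let $Y$ be the record of $L_I$.

Given $(z,Y)$, inequality (14) shows that at most one index can produce $Y$ with rounding error at most $2\sigma$. By (13), the index $I$ does so with probability at least $3/4$. Fano's inequality gives
$$\tfrac34\log T\le\log2+\mathsf H(Y\mid z),$$
where $\mathsf H$ is Shannon entropy.

The geometric distribution has maximal entropy among distributions on the nonnegative integers with a given mean. Hence $N$ nonnegative integer variables with total mean at most $m$ have joint entropy at most
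$$\Phi(N,m)=N\log(1+m/N)+m\log(1+N/m).$$
The function $\Phi$ is symmetric, and it is increasing and concave in each argument. It also satisfies $\Phi(N,m)\le m\{1+\log(1+N/m)\}$. By (11), (12) and Jensen's inequality,
$$\tfrac34\log T\le\log2+\sum_j\Phi(CN_j,2m_j). \tag{15}$$

*Step 5: proof of (4).* Loads take values in $[0,M]$, so we may assume $\epsilon\le M$. Put $y=320\kappa M^2/\epsilon^2$, and let $J$ be the smallest integer with $2^JN_J\ge y$. Since $2\le N_{j+1}/N_j\le4$, we have $2^JN_J\le8y$. Choose
$$m_{J+i}=(2/3)^iN_J\quad(i\ge0),\qquad m_{J-i}=4^iN_J\quad(1\le i\le J).$$
Then $\sigma^2\le20M^2/(2^JN_J)$, so $4\sqrt\kappa\sigma\le\epsilon$.

In (15), level $J+i$ contributes at most $C(1+i)(2/3)^iN_J$, and level $J-i$ at most $C(1+i)2^{-i}N_J$. Thus $\log T\le CN_J$. Finally, $N_J\le4^J$ gives $N_J\le(8y)^{2/3}$, and $N_J\le w2^J$ gives $N_J\le(8wy)^{1/2}$. This proves (4).

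*Step 6: proof of (5).* Loads with $\int L\,d\nu\le1$ satisfy $\|L\|^2\le M$, so we may assume $\epsilon^2\le2M$. Choose $J$ with $M\le2^J<2M$. Repeat Steps 1–4 with all $S_j$ empty, beginning at level $J$, so that $\gamma^J$ is a single piece.

Now $\#\Omega_j\le4\cdot4^j$. The bounds (12) still hold at level $J$, because $\int L\,d\nu\le1\le4M2^{-J}$. Put $m=256\kappa M/\epsilon^2\ge1$ and $m_{J+i}=(2/3)^im$. Then $\sigma^2\le16M/m$, so again $4\sqrt\kappa\sigma\le\epsilon$. Inequality (15) becomes
$$\tfrac34\log T\le\log2+\sum_{i\ge0}\Phi\big(16\cdot4^iM^2,\ 2(2/3)^im\big)\le Cm\log(e+M^2/m).$$
Since $M^2/m\le M\epsilon^2$, this proves (5). $\square$
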